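# The Rules of a Language Are Identifiable up to Mixing Its Counters

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model extrapolates a rule if it keeps obeying that rule after the prompt has broken another one. This notion takes the rules as given, although the training data show only their intersection. We ask whether the language determines its rules. For independent rules, the answer parallels independent component analysis, with counters in the role of Gaussian sources. We establish this in three case studies: (1) a language without a conserved quantity has at most one finest decomposition into independent rules, whatever its computational complexity; (2) rules that forbid substrings remain identifiable next to any number of counters, among all decompositions without redundant memory; and (3) the remaining ambiguity is exactly a change of basis of the counters. For such languages we obtain a necessary and sufficient condition for all minimal modular models with optimal test loss to allow the same completions of every prompt. For $a^nb^n$ the rules are unique: "the brackets are balanced" and "$a$ never follows $b$".

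## 1 Introduction

| | **Linear ICA** | **Rules of a language** |
|---|---|---|
| Observed | a mixture of sources | an intersection of rules |
| Assumption | the sources are independent | the rules' states combine freely |
| Identified individually | non-Gaussian sources | prohibitions |
| Identified only jointly | $n$ Gaussian sources | $n$ integer counters |
| Ambiguity | $O(n)$ | $GL_n(\mathbb Z)$ |

**Table 1. Comparison of source and rule identifiability.** The right column summarizes Theorems 3.4 and 3.5.

Autoregressive (AR) models with the same optimal test loss can complete zero-probability prompts differently. Reizinger et al. (2024) demonstrate this on $a^nb^n$, which they write as the intersection of two rules: (R1) the token counts match, and (R2) no $a$ follows a $b$. Their trained Transformers often respect (R1) on out-of-distribution (OOD) prompts that break (R2). They call this *rule extrapolation* and attribute it to inductive biases.

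*Why is (R1) the rule to extrapolate?* Consider the rule "the counts match if the string obeys (R2), and differ by one otherwise". Its intersection with (R2) is also $a^nb^n$, and it agrees with the adversarial data that Reizinger et al. use to suppress extrapolation. An inductive bias can favor the true rules only if something distinguishes them from such alternatives.

**We show that independence distinguishes them, with exceptions that come from conserved quantities** (Table 1). Our **contributions** are:

- proving that independent rules without a conserved quantity are identifiable, with no regularity or computability assumption (§3.1);
- classifying all finest decompositions of a language made of independent prohibitions and counters (§3.2, §3.3);
- deriving a model class in which optimal test loss implies rule extrapolation, although the class is not told the rules (§4).

## 2 Background

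**Rule extrapolation.** Mészáros et al. (2024) measure rule extrapolation on six formal languages and propose an algorithmic prior as a normative account. They remark that the rules could be defined in several ways, but do not study when the choice is forced. Ahuja and Mansouri (2024) prove length and compositional generalization for students that share a restricted architecture with their teacher. We know of no earlier identifiability theorem for the rules themselves.

**Independent component analysis (ICA).** An invertible linear mixture of independent sources determines the non-Gaussian sources up to order and scale, while the Gaussian ones can be rotated into each other (Comon, 1994). Our notion of independence concerns supports, like the criterion of Wang and Jordan (2021) in representation learning.

**Products of automata and orders.** Parallel decompositions of automata go back to Hartmanis and Stearns (1966). Later work asks when a regular language is an intersection of simpler ones (Gaži and Rovan, 2008; Kupferman and Mosheiff, 2015; Spenner, 2023). Our question is uniqueness, which fails for automata in general (Appx. E).

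We borrow three ideas from the theory of direct products. We encode a product by a binary operation, following Chang, Jónsson and Tarski (1964). The counter-free case of Theorem 3.2 rests on the refinement theorem of Hashimoto (1951) for connected orders, which we reprove. Passing from a relation to an order of neighborhoods follows McKenzie (1971). These arguments require connectedness, which a counter destroys, so they do not cover $a^nb^n$.

## 3 Identifiability of rules

Let $p$ be a distribution on finite strings over a finite alphabet $\Sigma$, with support $L$. We discard tokens that occur in no string of $L$. A *rule* is any set $R$ with $L\subseteq R\subseteq\Sigma^*$. The rule $\Sigma^*$ is *trivial*.

The *state* of $R$ after a prefix $u$ is its set of completions, $u^{-1}R=\{v:uv\in R\}$. If this set is empty, $u$ *breaks* $R$. The nonempty states form the set $Q(R)$, which is the memory needed to enforce $R$ from left to right. The *column* of a suffix $v$ is $\mathrm{col}_R(v)=\{q\in Q(R):v\in q\}$. By the states and columns of a rule we mean the nonempty ones.

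We distinguish *three increasingly strong ways* in which rules $R_1,\dots,R_k$ can describe $L$.

**(i) Intersection** means only that $L=R_1\cap\dots\cap R_k$. As §1 shows, this does not determine the rules.

**(ii) Factorization** means, in addition, that $(q_1,\dots,q_k)\mapsto q_1\cap\dots\cap q_k$ is a bijection from $\prod_iQ(R_i)$ to $Q(L)$. The rules then have no redundant memory. For regular rules, this says that $\prod_i|Q(R_i)|$ equals its lower bound $|Q(L)|$.

**(iii) Independence** means that every tuple of states, one per rule, is produced by a single prefix, and every tuple of columns by a single suffix. Independent rules form a factorization of their intersection (Lemma A.1). Rules that watch disjoint sets of tokens are independent, but independent rules can also share all their tokens (§4).

A nontrivial rule is *irreducible* if it has no factorization into two nontrivial rules. It is *weakly irreducible* if it has none into two nontrivial independent rules. A factorization into irreducible rules is *complete*.

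Two kinds of rule will recur. A **prohibition**, such as (R2), forbids a set of substrings, which may be infinite. Equivalently, it is closed under taking substrings. A **counting rule** has the form
$$C(\varphi,M)=\{w:\ \varphi(u)\in M\text{ for every prefix }u\text{ of }w,\ \ \varphi(w)=0\}.$$
Here $M$ is a submonoid that generates an abelian group, and $\varphi$ adds up token weights in that group. We require that strings can take the running total from $0$ to every value in $M$, and back, without leaving $M$. The states are then the elements of $M$, and the columns are the singletons.

The main case is $M=\mathbb N^d\times G$, with $G$ a finitely generated abelian group. It has $d$ *one-sided* counters, such as bracket depth, while $G$ holds the *two-sided* counters, such as $\#a-\#b$ or a parity.

### 3.1 Case Study: Rules without a conserved quantity

**Definition 3.1 (Conserved quantity).** A rule $R$ has a conserved quantity if the prefixes and suffixes of its strings can be labeled, using at least two labels, so that prefix $u$ and suffix $v$ have the same label whenever $uv\in R$.

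Equivalently, the graph on $Q(R)$ that joins intersecting states is disconnected. A nontrivial counting rule conserves its running total. A prohibition conserves nothing, since all its states contain the empty string $\varepsilon$.

**Theorem 3.2 (Identifiability of independent rules).** *Let $C,R_1,\dots,R_k$ be independent with intersection $L$. Let $C$ be a counting rule, and let each $R_i$ be weakly irreducible without a conserved quantity. Assume that $C$ is trivial or that every $R_i$ is star-free. Then every family of independent, weakly irreducible rules with intersection $L$ consists of $R_1,\dots,R_k$ and a factorization of $C$.*

Star-free rules are the regular rules that do not count modulo any integer. We use only that they have finitely many states and that, for each string $u$, the state after $u^n$ is eventually constant (Schützenberger, 1965).

*Proof (Sketch).* The intersections of columns form a connected order, which independent rules split into a product. Any two such splittings are compatible. With a counter, this argument applies separately at each counter value. A mismatch between two values would produce a symmetry of the states, which star-free rules cannot have. The proof is in Appx. B. ∎

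> **Ambiguity requires a conserved quantity.** If two different families of independent, weakly irreducible rules describe the same language, then that language has a conserved quantity.

### 3.2 Case Study: Prohibitions and minimal memory

Theorem 3.2 compares two independent families. An AR model stores only prefix states, so we would like uniqueness among all factorizations. This holds for prohibitions, next to a large class of other rules.

**Definition 3.3 (Homogeneous rule).** A string $w$ is *neutral* for $C$ if $uwv\in C\Leftrightarrow uv\in C$ for all $u,v$. The rule $C$ is *homogeneous* if every string with the same state as $\varepsilon$, or the same column as $\varepsilon$, is neutral.

Counting rules and Dyck languages are homogeneous, because such a string belongs to the rule and all their members are neutral. Every rule that depends only on token counts is also homogeneous.

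**Theorem 3.4 (Identifiability of prohibitions).** *Let $C,F_1,\dots,F_k$ be independent with intersection $L$, where $C$ is homogeneous and the $F_i$ are irreducible prohibitions. The complete factorizations of $L$ are exactly the families consisting of $F_1,\dots,F_k$ and a complete factorization of $C$.*

The competing rules need not be prohibitions, independent or finite-state.

*Proof (Sketch).* A prohibition is most permissive in its initial state. This property singles out the joint states in which all prohibitions are initial. Neutral strings carry that set to every other prohibition state without changing the state of $C$, which separates $C$ from the prohibitions. Inclusion between states then separates the prohibitions from each other. The proof is in Appx. C. ∎

> **Counters cannot hide a prohibition.** Every complete factorization recovers each prohibition exactly, including its verdict on strings of probability zero.

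### 3.3 Case Study: Non-identifiability of counters

The language $\#a=\#b=\#c$ is described by the rules $\#a=\#b$ and $\#b=\#c$, and equally well by $\#a=\#b$ and $\#a=\#c$. Such changes of basis are the only ambiguity.

**Theorem 3.5 (Exact ambiguity).** *In Theorem 3.4, let $C=C(\varphi,M)$ with $M=\mathbb N^d\times G$. The complete factorizations of $L$ correspond bijectively to the decompositions of $M$ into a direct sum of nonzero indecomposable submonoids. The factorization is unique if and only if either $G=0$, or $d=0$ and $G$ is cyclic.*

For $M=\mathbb Z^n$, the factorizations are the elements of $GL_n(\mathbb Z)$ up to signed permutations.

*Proof (Sketch).* Reading a suitable string translates the counter, so every factorization is invariant under translations. It therefore comes from a direct sum. A nonzero homomorphism from one summand into another that is a group shears this sum into a different one. The proof is in Appx. D. ∎

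> **Counters play the role of Gaussian sources.** Independent irreducible prohibitions and at most one counter are always identifiable. Two integer counters never are.

## 4 Identifiable rule extrapolation

We now turn these results into an inductive bias, using a hard form of a product of experts (Hinton, 2002).

A *modular model* is an AR model whose experts are languages $S_1,\dots,S_l$. An expert is *active* until the prefix breaks it. A token has positive probability exactly when it breaks no active expert. Stopping has positive probability exactly when the prefix belongs to every active expert. The sizes of the positive probabilities are unrestricted.

The model is *minimal* if its experts form a complete factorization of their intersection. This is a condition on the model alone: it has no redundant memory, and no expert can be split without creating some.

**Corollary 4.1.** *Let the support of $p$ be as in Theorem 3.5. Minimal modular models $q$ with $\mathrm{KL}[p\|q]=0$ exist, and their completions obey every prohibition $F_i$ that the prompt has not broken. All these models allow the same completions of every prompt if and only if $d=0$ or $G=0$. In that case, the completions also obey every unbroken counter.*

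The proof is in Appx. D. To see the exception, take balanced brackets $a,b$ interleaved with an even number of $c$'s. One model enforces balance and "$\#c$ is even", and another enforces balance and "the length is even". After the prompt $b$, the first may stop and the second may not.

**Example: the rules of $a^nb^n$.** Let $L=\{a^nb^n:n\ge0\}$. The pair (R1), (R2) is not a factorization, since the prefix $b$ breaks neither rule but cannot be completed. Instead, let $D$ be the one-sided counting rule for $\#a-\#b$, which says that the brackets are balanced. Then $L=D\cap a^*b^*$.

These two rules are independent. As $h$ ranges over $\mathbb N$, the prefixes $a^h$ and $a^{h+1}b$ produce all pairs of states, and the suffixes $b^h$ and $ab^{h+1}$ produce all pairs of columns. The prohibition $a^*b^*$ has two states, so it is irreducible. By Theorem 3.5, $\{D,a^*b^*\}$ is the only complete factorization.

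> **Among minimal modular models, optimal test loss on $a^nb^n$ implies rule extrapolation.** Every completion of a prompt such as $abaa$ lies in $D$, and hence satisfies (R1).

Reizinger et al. (2024) test the 251 OOD prompts of length 8. Of these, $\binom84-5=65$ break only (R2), and there (R1) is forced. Four break only $D$, and there (R2) is forced. The other 182 break both identified rules. Success on those prompts reflects a bias beyond minimal modularity.

**Computing the rules.** When the language in Theorem 3.5 is regular, $C$ and the $F_i$ can be computed from its deterministic automaton in polynomial time (Appx. F). Any method that learns this automaton therefore yields a model that extrapolates the rules.

## 5 Discussion: what remains open?

Our results concern which completions are possible, and do not identify their probabilities. They also make no claim that trained Transformers are modular.

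Exact independence is a strong assumption, but two natural relaxations fail (Appx. E). Without independence of the columns, even two three-state prohibitions can be non-identifiable. Next to a counter, the absence of conserved quantities in the other rules is not sufficient either.

**Research questions.**

**Question 5.1.** If the rules realize most combinations of states and columns, must every decomposition with little redundant memory be close to the true one?

**Question 5.2.** Do the hidden states of a Transformer trained on $a^nb^n$ factor according to $D$ and (R2)? Does it behave differently on the 65 prompts above and on the 182 that break both rules?

## 6 Conclusion

Rule extrapolation is defined relative to a choice of rules, and the training language alone does not make that choice. We showed that independence does, for languages without conserved quantities and for prohibitions combined with one counter. With several counters, the ambiguity is exactly a change of basis. Minimal modularity then becomes an inductive bias under which optimal test loss has provable consequences on zero-probability prompts.

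## A Framework and notation

For a state $q$ and a string $w$, write $q\cdot w=w^{-1}q$. We say that $q$ *reads* $w$ if this set is nonempty, and that $q$ is *accepting* if $\varepsilon\in q$. Every token is read by some state of every rule, because it occurs in $L$. In particular, a rule with one state is trivial.

In a factorization we identify states of $L$ with tuples. A tuple reads $w$ exactly when all its coordinates do. Transitions and acceptance are coordinatewise.

**Lemma A.1.** *(a) Independent rules form a factorization of their intersection. Inclusion between its states is coordinatewise, and its columns are exactly the products of columns.*

*(b) In a factorization, any subfamily factorizes its own intersection. Replacing a subfamily by its intersection, or a rule by a factorization of it, gives a factorization. These operations preserve independence when the families involved are independent.*

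*Proof.* (a) Given states $q_i$, choose $v_i\in q_i$. A suffix with the same column as $v_i$ for each rule $i$ lies in $\bigcap q_i$. This intersection is therefore nonempty, and it is a state because some prefix produces the tuple. If $q_j\not\subseteq q'_j$, choosing $v_j\notin q'_j$ shows that $\bigcap q_i\not\subseteq\bigcap q'_i$. This gives the claim on inclusion, and hence bijectivity. Finally, $\mathrm{col}_L(v)=\prod_i\mathrm{col}_{R_i}(v)$, and every product occurs.

(b) A tuple for a subfamily extends to a full tuple, so it is produced by a prefix and has nonempty intersection. If two such tuples had the same intersection, so would their extensions by the same states. The other claims follow by regrouping coordinates. ∎

A *splice* of $L$ is a binary operation $*$ on $Q(L)$ such that:

- **(S1)** $x*x=x$ and $(x*y)*(z*z')=x*z'$;
- **(S2)** if $x$ and $y$ read a token $c$, then so does $x*y$, and $(x*y)\cdot c=(x\cdot c)*(y\cdot c)$;
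- **(S3)** if $x$ and $y$ are accepting, then so is $x*y$.

By induction, (S2) holds for strings. With (S3), this gives $x\cap y\subseteq x*y$.

A factorization $(S,S')$ defines a splice, in which $x*y$ has the $S$-coordinate of $x$ and the $S'$-coordinate of $y$.

**Lemma A.2.** *Every splice comes from exactly one factorization $(S,S')$. This factorization is independent if and only if $\kappa*\kappa'=\{x*y:x\in\kappa,\ y\in\kappa'\}$ is a column for all columns $\kappa,\kappa'$ of $L$.*

We call such a splice *independent*.

*Proof.* Fix a state $x_0$. By (S1), the map $x\mapsto(x*x_0,\ x_0*x)$ identifies $Q(L)$ with a product $Y\times Y'$ in which $(s,s')*(t,t')=(s,t')$.

Declare that $s\in Y$ reads $c$ if some $(s,s')$ does, and let $s\cdot c$ be the first coordinate of the result. By (S2), this does not depend on $s'$. Declare $s$ accepting if some $(s,s')$ is. Do the same for $Y'$.

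By (S2) and (S3), the automaton of $L$ is the product of these two automata. Their states are reachable. Within each automaton they accept distinct nonempty languages, because this holds in the product. We thus obtain a factorization. The same recipe recovers any factorization from its splice, since each factor has an accepting state and, for each token, a state that reads it. This proves uniqueness.

Independence implies the condition on columns by Lemma A.1. Conversely, assume the condition. Each column of $L$ is a product $\mathrm{col}_S(v)\times\mathrm{col}_{S'}(v)$. Let $\mathcal K$ and $\mathcal K'$ be the sets of first and second factors that occur. By assumption, every pair in $\mathcal K\times\mathcal K'$ occurs. It remains to show that $\mathcal K$, and symmetrically $\mathcal K'$, contains every column.

We use induction on the suffix. Clearly $\mathrm{col}_S(\varepsilon)\in\mathcal K$. Suppose that $\mathrm{col}_S(cv)$ is nonempty and $\mathrm{col}_S(v)\in\mathcal K$. Choose a suffix $cv'$ of a string in $L$, and then $v''$ with the $S$-column of $v$ and the $S'$-column of $v'$. Both columns of $cv''$ are nonempty, so $\mathrm{col}_S(cv)=\mathrm{col}_S(cv'')\in\mathcal K$. ∎

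A splice of an irreducible rule is therefore a *projection*: either $x*y=x$ always, or $x*y=y$ always. The same holds for an independent splice of a weakly irreducible rule.

**Lemma A.3.** *Let $(C,R_1,\dots,R_k)$ be a factorization of $L$.*

*(a) Suppose that the splice of $(S,S')$ acts coordinatewise on $Q(C)\times\prod_iQ(R_i)$. Then each coordinate operation is a splice, which is independent if both factorizations are. If it is a projection on each $R_i$, then $S$ is the intersection of some of the $R_i$ with a factor of $C$.*

*(b) Let $(S_1,\dots,S_l)$ be a factorization of $L$. Suppose that, for every $j$, the splice of $(S_j,\bigcap_{j'\ne j}S_{j'})$ is coordinatewise and is a projection on each $R_i$. Assume that the $S_j$ are irreducible, or that they are weakly irreducible and both families are independent. Then the $S_j$ consist of $R_1,\dots,R_k$ and a factorization of $C$.*

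*Proof.* (a) Property (S1) is inherited. To check (S2) or (S3) in one coordinate, fill the other coordinates with states that read $c$, or with accepting states. In the independent case, the columns of $L$ are the products of columns, so the criterion of Lemma A.2 passes to each coordinate.

Let $(C_1,C_2)$ be the factorization given by the operation on $Q(C)$. Group each $R_i$ with $C_1$ or $C_2$ according to its projection. The resulting pair has the same splice as $(S,S')$, so it equals $(S,S')$.

(b) By (a) and Lemma A.1(b), each $S_j$ is a single $R_i$ or a factor of $C$. Its state is thus a function of one coordinate. The states of the $S_j$ parametrize $Q(L)$ bijectively. Hence each $R_i$ occurs exactly once, and the remaining rules together encode exactly the $C$-coordinate. If $C'$ is their intersection, then $(C',\bigcap R_i)$ and $(C,\bigcap R_i)$ have the same splice, so $C'=C$. ∎

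## B Proof of Theorem 3.2

By Lemma A.3, it suffices to show that the splice $*$ of any independent factorization $(S,S')$ of $L$ is coordinatewise. There are three steps.

- **Step 1:** we prove Hashimoto's theorem in the form we need.
- **Step 2:** we apply it when $C$ is trivial.
- **Step 3:** we match the splittings obtained at different counter values.

**Step 1.** Let $Z=A\times B=Y\times Y'$ be two product decompositions of a partial order whose comparability graph is connected. Put $(s,t)*(s',t')=(s,t')$ in the second decomposition. We claim that the $B$-coordinate of $x*y$ depends only on those of $x$ and $y$.

Call a comparable pair *flat* if its $B$-coordinates agree. If $x\le\tilde x$ is flat, then $\tilde x*x$ lies between the two and has the same $B$-coordinate. Since $A$ is connected, any two points with equal $B$-coordinate are therefore joined by a path of flat pairs, each changing only the $Y$-coordinate or only the $Y'$-coordinate.

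Let $s\le\tilde s$ in $Y$ and $t\le\tilde t$ in $Y'$. The points $(\tilde s,t)$ and $(s,\tilde t)$ have join $(\tilde s,\tilde t)$ and meet $(s,t)$. Joins and meets that exist in $A\times B$ are coordinatewise. The join shows that if $(s,t),(\tilde s,t)$ is flat, then so is $(s,\tilde t),(\tilde s,\tilde t)$. The meet shows the converse. Since $Y'$ is connected, flatness of $(s,t),(\tilde s,t)$ does not depend on $t$.

The map $x\mapsto x*y$ thus collapses the links of our path that change $Y'$, and sends the others to flat pairs. So $x_B=\tilde x_B$ implies $(x*y)_B=(\tilde x*y)_B$. The second argument is symmetric.

**Step 2.** Call the components of the graph of intersecting states the *classes* of a rule. For independent rules, two tuples intersect exactly when all their coordinates do. Every state intersects itself, so the classes of the intersection are the products of classes. In particular, $R=\bigcap R_i$ has a single class.

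Let $\mathcal B(R)$ consist of the nonempty intersections of nonempty families of columns, ordered by inclusion. It is connected: each element lies in a column, and two columns that share a state have a common lower bound. By Lemma A.1, every independent factorization of $R$ decomposes $\mathcal B(R)$ into the product of the corresponding orders.

Send a state $x$ to the intersection of all columns containing it, which is $\{y:y\supseteq x\}$. This map is injective, and it is coordinatewise for every independent factorization. Apply Step 1 with $B=\mathcal B(R_i)$ for each $i$. It shows that every independent splice of $R$ is coordinatewise on $\prod_iQ(R_i)$.

By Lemma A.3(a), the independent splices of $R$ correspond exactly to the subsets of $\{R_1,\dots,R_k\}$. This settles the case of trivial $C$.

**Step 3.** Now let the $R_i$, and hence $R$, be star-free. The classes of $L$ are the fibers $\{\gamma\}\times Q(R)$ with $\gamma\in M$. They are also the products $Y\times Y'$ of a class of $S$ and a class of $S'$. Thus $*$ restricts to an operation $*_\gamma$ on each fiber. Write $\gamma\circ\delta$ for the fiber with the $S$-class of $\gamma$ and the $S'$-class of $\delta$.

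By independence, every state and every column of $R$ is produced by a string neutral for $C$. Form a finite alphabet by choosing one neutral string for each nonempty partial map that neutral strings induce on $Q(R)$. Reading $R$ over this alphabet gives a language $\tilde R$ with the same states and columns. Since it has finitely many states, $\tilde R$ is an intersection of independent, weakly irreducible rules $P_1,\dots,P_m$.

Neutral strings preserve each fiber, and the columns of $L$ in that fiber are the sets $\{\gamma\}\times\kappa$. Hence $*_\gamma$ is an independent splice of $\tilde R$. By Step 2, its first factor is $T_\gamma=\bigcap_{i\in I_\gamma}P_i$ for some set $I_\gamma$.

Suppose that $\gamma$ and $\delta$ have the same $S$-class $Y$. Both $Q(T_\gamma)$ and $Q(T_\delta)$ are identified with $Y$, with the transitions and columns of $S$. This gives a bijection $\iota:Q(T_\gamma)\to Q(T_\delta)$ that preserves transitions and columns, and hence independent splices. By Step 2, these splices correspond to subsets of $I_\gamma$ and of $I_\delta$. Inclusion of subsets is refinement of the partitions by first coordinate, which $\iota$ preserves. So $\iota$ matches the coordinates, through bijections $Q(P_i)\to Q(P_j)$ that commute with transitions.

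We claim that each of these has $i=j$ and is the identity. Otherwise, use it to swap coordinates $i$ and $j$, or to permute coordinate $i$ if $i=j$. This gives a permutation $\tau\neq\mathrm{id}$ of $Q(R)$ that commutes with neutral strings.

Let $e$ be the initial state, and write $\tau(e)=e\cdot u$ with $u$ neutral. Then $\tau^n(e)=e\cdot u^n$ is eventually constant, so $\tau(e)=e$. Neutral strings reach every state from $e$, so $\tau=\mathrm{id}$, a contradiction.

Hence $*_\gamma=*_\delta$, and $(\gamma,r)$ and $(\delta,r)$ have the same $S$-coordinate for every $r$. The symmetric statement holds for fibers with the same $S'$-class. Passing through $\gamma\circ\delta$ shows that all the $*_\gamma$ equal one operation $\bullet$, and that
$$(\gamma,r)*(\delta,t)=(\gamma\circ\delta,r)*(\gamma\circ\delta,t)=(\gamma\circ\delta,\ r\bullet t).$$
By Lemma A.3(a), $\bullet$ is an independent splice of $R$. By Step 2, it is coordinatewise. ∎

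## C Proof of Theorem 3.4

The families in the statement are complete factorizations by Lemma A.1. For the converse, Lemma A.3 reduces the task to showing that the splice $*$ of any factorization $(S,S')$ is coordinatewise.

- **Steps 1 and 2:** we isolate the operation on $Q(C)$.
- **Step 3:** we show that the operation on the prohibitions does not depend on the state of $C$.
- **Step 4:** we separate the prohibitions.

Let $F=\bigcap F_i$, and write $x=(x_C,x_F)$ for states of $L$. Since $F$ is closed under substrings, its initial state $e=F$ contains every other state. Moreover, every state contains $\varepsilon$, and a state $r$ reads $v$ exactly when $v\in r$. Independence and homogeneity give three facts:

- (a) every state of $F$ is $e\cdot u$ for a string $u$ neutral for $C$;
- (b) every column of $F$ is the column of a neutral string;
- (c) every column of $C$ is the column of a string that lies in all states of $F$.

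These imply
$$x_F\cap y_F\subseteq(x*y)_F,\qquad x_C\cap y_C\subseteq(x*y)_C.\tag{1}$$
For the first inclusion, (b) lets us consider only neutral $v\in x_F\cap y_F$. Such a string is read by $x$ and $y$, and hence by $x*y$. For the second, (c) lets us consider only $v\in x_C\cap y_C$ lying in all states of $F$. Then $v\in x\cap y\subseteq x*y$.

**Step 1.** By (1), $(\gamma,e)*(\delta,e)=(\gamma\circ\delta,e)$ for an operation $\circ$ on $Q(C)$ that satisfies (S1). Reading the strings from (a) gives
$$(\gamma,r)*(\delta,r)=(\gamma\circ\delta,r)\qquad\text{for every }r\in Q(F).\tag{2}$$

**Step 2.** Let $z=(\gamma,r)*(\delta,t)=(\eta,\rho)$. We show that $\eta=\gamma\circ\delta$.

Put $x'=(\gamma\circ\eta,r)$ and $z'=(\gamma\circ\eta,\rho)$. By (2), $x'$ has the $S$-coordinate of $(\gamma,r)$, which is that of $z$, and the $S'$-coordinate of $(\eta,r)$. Also by (2), $z'$ has the $S'$-coordinate of $z$. Hence
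$$z=x'*z',\qquad x'=z*(\eta,r).$$
By (1), these give $\gamma\circ\eta\subseteq\eta$ and $\eta\subseteq\gamma\circ\eta$. So $\gamma\circ\eta=\eta$, and symmetrically $\eta\circ\delta=\eta$. By (S1), $\eta=(\gamma\circ\eta)\circ(\eta\circ\delta)=\gamma\circ\delta$.

**Step 3.** By Step 2, each fiber $\{\gamma\}\times Q(F)$ is closed under $*$. Let $*_\gamma$ be the induced operation on $Q(F)$, and put
$$A_\gamma=\{r:r*_\gamma e=r\},\qquad B_\gamma=\{r:e*_\gamma r=r\}.$$
These are the points of the fiber that share the $S'$-coordinate, respectively the $S$-coordinate, of $(\gamma,e)$. They meet only in $e$. Every $r$ is uniquely $\alpha*_\gamma\beta$ with $\alpha\in A_\gamma$ and $\beta\in B_\gamma$, namely for $\alpha=r*_\gamma e$ and $\beta=e*_\gamma r$.

By (1), $r\subseteq\alpha$, $r\subseteq\beta$ and $\alpha\cap\beta\subseteq r$. Therefore
$$(\alpha,\beta)\mapsto\alpha*_\gamma\beta=\alpha\cap\beta\quad\text{is a bijection }A_\gamma\times B_\gamma\to Q(F).\tag{3}$$
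In particular, the two sets determine $*_\gamma$.

Both sets are closed upwards. Indeed, let $\alpha\in A_\gamma$ and $\alpha\subseteq r$, and put $\beta=e*_\gamma r\supseteq r$. Then $\alpha\cap\beta=\alpha\cap e$, so $\beta=e$ by (3), and $r\in A_\gamma$. The argument for $B_\gamma$ is symmetric.

It follows that $r\in B_\gamma$ exactly when $e$ is the only element of $A_\gamma$ containing $r$. One direction uses upward closure, and the other uses $r\subseteq r*_\gamma e$. So $A_\gamma$ determines $B_\gamma$, and conversely by symmetry.

By (2), $(\gamma\circ\delta,r)$ has the $S'$-coordinate of $(\delta,r)$ for every $r$. Hence $A_{\gamma\circ\delta}=A_\delta$, and likewise $B_{\gamma\circ\delta}=B_\gamma$. Thus $*_\gamma=*_{\gamma\circ\delta}=*_\delta$. Call this common operation $\bullet$, with sets $A$ and $B$. Then (2) gives
$$(\gamma,r)*(\delta,t)=(\gamma\circ\delta,r)*(\gamma\circ\delta,t)=(\gamma\circ\delta,\ r\bullet t).$$

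**Step 4.** Inclusion on $Q(F)=\prod_iQ(F_i)$ is coordinatewise. Let $r^{(i)}$ agree with $r$ in coordinate $i$ and with $e$ elsewhere. If $r\in A$, then every $r^{(i)}\in A$ by upward closure.

Conversely, suppose that every $r^{(i)}\in A$, and put $\beta=e\bullet r\supseteq r$. Then $\beta^{(i)}$ contains both $r^{(i)}\in A$ and $\beta\in B$, so it lies in $A\cap B=\{e\}$. Hence $\beta=e$ and $r\in A$.

Thus $A=\prod_iA_i$, and likewise $B=\prod_iB_i$. The map (3) takes greatest lower bounds, which are coordinatewise in a product order. It is therefore a product of bijections $A_i\times B_i\to Q(F_i)$. Since $(\alpha\cap\beta)\bullet(\alpha'\cap\beta')=\alpha\cap\beta'$, the operation $\bullet$ is coordinatewise. ∎

## D Proofs of Theorem 3.5 and Corollary 4.1

**Proof of Theorem 3.5.** By Theorem 3.4, we only need the factorizations of $C=C(\varphi,M)$.

**Step 1: factorizations are direct sums.** Let $(S,S')$ be a factorization. A string that leads from $0$ to $h$ is read by every state $x\in M$ and leads to $x+h$. So the relations "same $S$-coordinate" and "same $S'$-coordinate" are preserved by translations.

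Let $Y'$ and $Y$ be their respective classes of $0$. Both are submonoids. For $y\in Y$ and $y'\in Y'$, the sum $y+y'$ has the $S$-coordinate of $y$ and the $S'$-coordinate of $y'$. Hence $y+y'=y*y'$, and $M=Y\oplus Y'$.

Conversely, let $M=Y\oplus Y'$. The generated groups also form a direct sum, because $y_1-y_2=y'_1-y'_2$ implies $y_1+y'_2=y_2+y'_1$, and hence $y_1=y_2$. Let $\pi,\pi'$ be the projections. Then $C(\pi\varphi,Y)$ and $C(\pi'\varphi,Y')$ factorize $C$, with splice $x*z=\pi x+\pi'z$.

By Lemma A.2, the two constructions are inverse. By induction, factorizations with any number of rules correspond to direct sums, and irreducible rules correspond to indecomposable summands.

**Step 2: uniqueness.** If $G=0$, each basis vector of $\mathbb N^d$ must lie in one summand, so the decomposition is unique. The group $\mathbb Z$ is indecomposable, and the indecomposable summands of a finite cyclic group are its primary components.

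In all other cases, decompose $M$ into copies of $\mathbb N$, copies of $\mathbb Z$ and cyclic groups of prime-power order. There is a nonzero homomorphism $\psi$ from one summand $X$ to another summand $X'$ that is a group. If $d\ge1$, take $X=\mathbb N$. If $d=0$ and $G$ is infinite, take $X=\mathbb Z$. Otherwise, take two summands for the same prime. Replacing $X$ by $\{x+\psi(x):x\in X\}$ gives a different decomposition. ∎

**Proof of Corollary 4.1.** The completions that a modular model allows after $u$ form the intersection of the states $u^{-1}S_j$ of its active experts. For a factorization, this intersection is nonempty. Zero KL divergence forces $\bigcap S_j=L$, so the experts of a minimal model form a complete factorization of $L$. Conversely, every complete factorization gives such a model: use the conditionals of $p$ on prefixes of $L$, and any permitted conditionals elsewhere.

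By Theorem 3.4, every $F_i$ is an expert. If $G=0$, the other experts are the $d$ counters. If $d=0$, the other experts are never broken and their intersection is $C$. In both cases the completions are determined and obey all unbroken counters.

Now let $d\ge1$ and $G\ne0$. Consider the two decompositions from Step 2, with $X=\mathbb N$ and $\psi(1)=g\ne0$. Let $\varphi_1$ and $\varphi'$ be the totals in $X$ and $X'$. The first model has the expert $\varphi'=0$, and the second has the expert $\varphi'=\varphi_1g$. Neither expert can be broken.

Take a prompt $u$ with $\varphi_1(u)<0$, which breaks the counter $X$. Choose $h\in\{0,1\}$ with $(\varphi_1(u)-h)g\ne0$. The columns of $C$ are the singletons, so the experts of the first model are independent by Lemmas A.2 and A.1. Hence some $v$ lies in the states of all its active experts and has column $\{h\}$ for the counter $X$. Then $\varphi'(uv)=0$ and $\varphi_1(uv)g\ne0$. The first model allows $v$ and the second does not. ∎

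## E Counterexamples

**Independence of columns is needed.** Arrange nine states in two grids:
$$\begin{pmatrix}0&1&2\\3&4&5\\6&7&8\end{pmatrix},\qquad\begin{pmatrix}0&6&2\\3&4&5\\1&7&8\end{pmatrix}.$$
In both grids, each of the sets
$$\{0,1\},\quad\{0,6\},\quad\{0,2,3,5\},\quad\{0,1,3,4,6,7\},\quad\{0,1,2,6,7,8\}$$
is a product of a set of rows and a set of columns. Together these sets separate the states.

For each such set $E$ and each state $t$, introduce a token that is read exactly in $E$ and leads to $t$. Start at $0$ and let every state accept. Each grid factorizes the resulting language into two rules with three states, which are therefore irreducible. Since every $E$ contains $0$, each rule only forbids certain pairs of adjacent tokens. The two factorizations differ, because they partition the states differently.

**Next to a counter, the other rules must be restricted.** Over $\{a,b\}$, consider
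$$C:\ \#b\text{ is even},\qquad R:\ \#a\bmod4\in\{0,1\},\qquad R':\ (\#a+2\#b)\bmod4\in\{0,1\}.$$
Then $C\cap R=C\cap R'$, and both pairs are independent. The states of $R$, and those of $R'$, form a cycle of length four in which neighbors intersect, so neither rule has a conserved quantity. Both are irreducible, because a factorization would give complementary subgroups of $\mathbb Z/4$. Yet $b\in R\setminus R'$.

## F Computing the rules

Let $L$ in Theorem 3.5 be regular, so that $M$ is a finite group. Minimization and inclusion between states take polynomial time for deterministic automata. The components of the inclusion order on $Q(L)$ are the fibers $\{\gamma\}\times Q(F)$, and collapsing them gives the automaton of $C$. The rule $F=\bigcap F_i$ is the set of prefixes of $L$.

The covering graph of the order $Q(F)$ is connected, and it is the Cartesian product of the covering graphs of the $Q(F_i)$. Every finite connected graph has a Cartesian prime factorization that refines all its Cartesian factorizations (Hammack et al., 2011). This factorization can be computed in linear time (Imrich and Peterin, 2007).

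There are at most $\log_2|Q(F)|$ prime factors, and hence at most $|Q(F)|$ subsets of them. For each subset, test whether taking those coordinates from $x$ and the others from $y$ defines a splice. By Appx. C and Lemma A.3, the subsets that pass correspond exactly to subfamilies of the $F_i$. The minimal nonempty ones give the $F_i$, through the construction in Lemma A.2. ∎
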